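# The Smoothed Complexity of the Expectation-Maximization Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A little noise in the data makes the $k$-means algorithm run in polynomial time. This paper decides whether the same holds for the Expectation-Maximization (EM) algorithm on mixtures. The answer is yes when EM learns only the mixing weights. Noise in the likelihood matrix then gives global linear convergence at a polynomial rate, and this rate is sharp up to logarithms. The answer is no when EM also learns Gaussian means. EM then needs exponentially many iterations on an open set of planar data sets and starts. Noise also fails to give a polynomial bound under the usual stopping rule.

## 1. Preview of Results

The $k$-means algorithm can take exponential time [15]. Arthur, Manthey, and Röglin [2] showed that Gaussian noise in the data reduces its expected running time to a polynomial. Their bound holds even for the worst start. EM is the soft version of $k$-means. We ask whether noise also makes EM polynomial in the problem size and in the number $\log(1/\varepsilon)$ of digits of accuracy.

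The first result concerns EM with fixed components.

**Theorem [Noise Makes Weight Estimation Polynomial]:** *Perturb the logarithms of the $N$ nonzero entries of any likelihood matrix by independent noise of density at most $\phi$. Then with probability $1-\alpha$ EM reaches accuracy $\varepsilon$ after a polynomial burn-in and $\tilde O(N\phi/\alpha)\log(1/\varepsilon)$ further iterations.*

Theorem 1 gives the exact bound. EM can need $\Omega(1/\varepsilon)$ iterations without noise.

The other two results concern Gaussian mixtures with unknown means.

**Theorem [Exponential Delay]:** *There are $4k-1$ points in the plane and a start with $3k$ components such that the log-likelihood stays far below its limit for $2^k$ iterations. This persists when every data point and every initial mean moves by up to one component standard deviation.*

**Theorem [Exponential Stopping Time]:** *There are $3k+2$ points such that every perturbation of size at most $k^{-3}$ has a start from which EM takes $(3/2)^k$ consecutive steps of length at least $4^{-k}$.*

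These are Theorems 2 and 3. So the $k$-means theorem does not extend to EM under either common meaning of convergence.

## 2. EM and Smoothed Analysis

### 2.1 Formulation

Let $x_1,\dots,x_n\in\mathbb R^d$ be the data. A mixture $\theta=(w_j,\mu_j)_{j\le m}$ of unit-variance Gaussians has log-likelihood

$$\ell(\theta)=\frac1n\sum_i\log f(x_i),\qquad f(x)=\sum_j w_je^{-|x-\mu_j|^2/2}$$

up to an additive constant. EM repeats two steps.

**E-step:** Compute the responsibilities $r_{ij}=w_je^{-|x_i-\mu_j|^2/2}/f(x_i)$.

**M-step:** Set $w_j'=\frac1n\sum_i r_{ij}$ and $\mu_j'=\sum_i r_{ij}x_i/\sum_i r_{ij}$.

The ascent property [8] gives

$$\ell(\theta')-\ell(\theta)\ge\tfrac12\sum_j w_j'|\mu_j'-\mu_j|^2. \tag{1}$$

So $\ell(\theta_t)$ increases to a limit $\ell_\infty$. We count iterations in exact arithmetic. The symbols $c$ and $C$ denote positive absolute constants.

Smoothed analysis [14] lets an adversary choose the input and then adds noise of standard deviation $\sigma$. We say that EM has *polynomial smoothed complexity* if it reaches accuracy $\varepsilon$ with probability $1-\alpha$ in polynomially many iterations. The polynomial may depend on $n,m,d$, the radius of the input, $1/\sigma$, $1/\alpha$, and $\log(1/\varepsilon)$. Accuracy can mean that $\ell_\infty-\ell(\theta_t)\le\varepsilon$. It can also mean that an iteration moves every parameter by less than $\varepsilon$.

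### 2.2 A Brief History

Csiszár and Tusnády [7] proved that EM converges when the components are fixed. The best general bound on its likelihood gap is $(\log m)/(t+1)$ from the uniform start [17]. Chu and Li [5] study the method for more general objectives. Polyanskiy and Sellke [12] proved that EM converges linearly near the nonparametric maximum likelihood estimate for generic one-dimensional Gaussian data. Their result is local and does not bound the rate.

Generic linear perturbations give quadratic growth in semialgebraic optimization [9]. Lemma 2 is a quantitative and global version of that idea for EM. Lemma 1 follows the isolation arguments of Beier and Vöcking [3]. Anagnostides and Sandholm [1] proved smoothed $\log(1/\varepsilon)$ bounds for gradient methods in zero-sum games.

Du et al. [10] built a function on which gradient descent spends geometrically growing times near successive saddles. Theorem 2 realizes that mechanism in a mixture likelihood. It uses the splitting of coincident means that Rose, Gurewitz, and Fox [13] described. Xu, Fazel, and Du [16] found regions that trap population gradient EM for a time exponential in the dimension. Theorem 2 concerns exact EM on noisy samples and needs only two dimensions. Theorem 3 uses the start to cancel the noise. Michel and Scott [11] used that idea for local search on cuts.

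We know of no earlier result that decides whether EM has polynomial smoothed complexity.

## 3. Noise Makes Weight Estimation Polynomial

This section holds the components fixed. They need not be Gaussian. We state the main theorem and derive it from two lemmas. Two corollaries follow the proofs.

### 3.1 The Smoothed Convergence Theorem

Let $A$ be a nonnegative matrix with $m$ columns and with no zero row or column. The entry $A_{ij}$ is the likelihood of observation $i$ under component $j$. The rows have weights $p_i\ge1/n$ that sum to one. The log-likelihood and the EM update are

$$\ell(w)=\sum_i p_i\log(Aw)_i,\qquad w_j^{t+1}=w_j^t\,g_j(w^t),\qquad g_j(w)=\sum_i\frac{p_iA_{ij}}{(Aw)_i}.$$

Split the nonzero entries of an arbitrary matrix into $N$ blocks. Each block lies inside one column. Obtain $A$ by multiplying each block $B$ by $e^{\xi_B}$. The variables $\xi_B$ are independent and have densities at most $\phi$, where $\phi\ge1$. This model includes one noise variable per entry and one per column. It also includes independent entries $A_{ij}\in[0,1]$ with densities at most $\phi$.

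A probability vector $w^*$ maximizes $\ell$ if and only if $g_j(w^*)\le1$ for all $j$. Equality then holds on its support. All maximizers share the vector $v^*=Aw^*$ by strict concavity. Put $\ell^*=\ell(w^*)$ and $\psi(r)=r-1-\log r$. Direct expansion gives

$$\ell^*-\ell(w)=\sum_j\big(1-g_j(w^*)\big)w_j+\sum_i p_i\,\psi\big((Aw)_i/v_i^*\big). \tag{2}$$

Write $\Delta_t=\ell^*-\ell(w^t)$ and $K_t=\mathrm{KL}(w^*\|w^t)$. Jensen's inequality gives the known bound [7]

$$K_t-K_{t+1}=\sum_j w_j^*\log g_j(w^t)\ge\sum_{i,j}\frac{p_iA_{ij}w_j^*}{v_i^*}\log\frac{v_i^*}{(Aw^t)_i}=\Delta_t. \tag{3}$$

The gaps $\Delta_t$ do not increase. So $\Delta_t\le K_0/(t+1)$. The uniform start has $K_0\le\log m$.

**Theorem 1 [Smoothed Linear Convergence]:** *Let $0<\alpha<1$ and*

$$R=C\,\frac{N\phi}{\alpha}\log^2\frac{2nN\phi}{\alpha}.$$

*The following holds with probability at least $1-\alpha$. The maximizer $w^*$ is unique. For every positive start and every $\varepsilon\in(0,1)$ we have $\Delta_t\le K_t\le\varepsilon$ whenever*

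$$t\ge 8nR^2K_0+10R\log(1/\varepsilon)+2.$$

**Proof.** Define $q^w_{ij}=p_iA_{ij}w_j/(Aw)_i$. Let $q^w(B)$ be its sum over block $B$. The column sums of $q^{w^t}$ form $w^{t+1}$. Those of $q^{w^*}$ form $w^*$.

Apply Lemmas 1 and 2 below with

$$h=\frac{\alpha}{4N\phi},\qquad \kappa=\frac h{4n},\qquad \eta=\frac\kappa n.$$

Lemma 1 fails with probability at most $\alpha/2$.

Put $a=2\phi\log(1+1/\eta)$ and $\lambda_0=4Na/\alpha$. The variables $\Lambda_B$ of Lemma 2 satisfy

$$P\big(\max_B\Lambda_B>\lambda_0\big)\le\frac\alpha4,\qquad \mathbb E\min(\Lambda_B,\lambda_0)\le a\Big(1+\log\frac{4N}\alpha\Big).$$

Markov's inequality shows that $\Lambda=\sum_B\Lambda_B$ is at most $\lambda_0(1+\log(4N/\alpha))$ with probability at least $1-\alpha/2$. Then $9\Lambda+2/h\le R$. Assume that both good events occur. Lemma 2 shows that all maximizers have the same block sums. So $w^*$ is unique.

Suppose that $w_j^*>0$. Then $w_j^*\ge\kappa$ by Lemma 1. Column $j$ has $n_j\le n$ blocks and so $n_j\eta\le w_j^*$. Thus

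$$\begin{aligned}
\Big(\sqrt{w_j^{t+1}}-\sqrt{w_j^*}\Big)^2
&\le9\Big(\sqrt{w_j^{t+1}+n_j\eta}-\sqrt{w_j^*+n_j\eta}\Big)^2\\
&\le9\sum_{B\text{ in column }j}\Big(\sqrt{q^{w^t}(B)+\eta}-\sqrt{q^{w^*}(B)+\eta}\Big)^2.
\end{aligned}$$

The first step holds because adding $n_j\eta$ at most triples the sum of the two square roots. The second step is the Euclidean triangle inequality.

Lemma 1 and (2) show that the columns with $w_j^*=0$ carry total weight at most $2\Delta_{t+1}/h$ in $w^{t+1}$. Lemma 2 now gives

$$H_{t+1}:=\sum_j\Big(\sqrt{w_j^{t+1}}-\sqrt{w_j^*}\Big)^2\le(9\Lambda+2/h)\Delta_t\le R\Delta_t.$$

Let $t\ge t_0=\lceil8nR^2K_0\rceil$. Then $H_{t+1}\le1/(8nR)\le\kappa/4$. So $w_j^{t+1}\ge w_j^*/4$ for every $j$. The chi-square bound on relative entropy and (3) give

$$K_{t+1}\le\sum_j\frac{(w_j^*-w_j^{t+1})^2}{w_j^{t+1}}\le9H_{t+1}\le9R(K_t-K_{t+1}).$$

Hence $K_{t_0+1}\le1$ and $K_{t+1}\le e^{-1/(10R)}K_t$. This proves the theorem. ∎

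**Lemma 1 [No Borderline Components]:** *Let $0<h\le1$. With probability at least $1-2N\phi h$ every maximizer and every column $j$ satisfy*

$$w_j^*\ge\frac h{4n}\qquad\text{or}\qquad 1-g_j(w^*)\ge\frac h2.$$

**Proof.** Suppose that some row $i$ has its only nonzero entry in column $j$. Then $1\ge g_j(w^*)\ge p_i/w_j^*$ and the claim holds.

Otherwise let $w^{(j)}$ maximize $\ell$ subject to $w_j=0$. Put $\gamma_j=g_j(w^{(j)})$. The vector $Aw^{(j)}$ does not depend on column $j$. Condition on the other columns. Then $\gamma_j=\sum_B c_Be^{\xi_B}$ for fixed $c_B>0$, where $B$ ranges over the $n_j$ blocks of column $j$.

The partial derivatives of $\log\gamma_j$ are nonnegative and sum to one. Let $\chi$ clip its argument to $[-h,h]$. Then

$$P(|\log\gamma_j|<h)=\sum_B\mathbb E\,\frac{\partial}{\partial\xi_B}\chi(\log\gamma_j)\le2n_j\phi h.$$

So $|\log\gamma_j|\ge h$ for all these columns with the stated probability.

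Now suppose that $a=w_j^*<h/(4n)$. We show that $\gamma_j<e^h$. This is immediate if $a=0$. Otherwise put $t_i=A_{ij}/v_i^*$. Then $\sum_i p_it_i=1$ and $t_i\le n$. Delete coordinate $j$ from $w^*$ and renormalize. This gives

$$\ell^*-\ell(w^{(j)})\le\log(1-a)-\sum_i p_i\log(1-at_i)\le a^2\sum_i p_it_i^2\le na^2.$$

Put $r_i=(Aw^{(j)})_i/v_i^*$. Equation (2) gives $\psi(r_i)\le n^2a^2$. But $\psi(r)\ge(1-r)^2/2$ for $r\le1$. So $r_i>1-h/2\ge e^{-h}$ and

$$\gamma_j=\sum_i p_it_i/r_i<e^h.$$

Thus $\gamma_j\le e^{-h}$. So $w^{(j)}$ satisfies the optimality conditions of the full problem. Hence $g_j(w^*)=\gamma_j\le1-h/2$. ∎

**Lemma 2 [Noise Creates Curvature]:** *Fix $\eta>0$. There are random variables $\Lambda_B$ with*

$$P(\Lambda_B>\lambda)\le\frac{2\phi\log(1+1/\eta)}{\lambda}$$

*such that almost surely every positive $w$ and every maximizer $w^*$ satisfy*

$$\Big(\sqrt{q^w(B)+\eta}-\sqrt{q^{w^*}(B)+\eta}\Big)^2\le\Lambda_B\big(\ell^*-\ell(w)\big).$$

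**Proof.** Consider nonnegative matrices $q$ that have row sums $p_i$ and vanish where $A$ vanishes. Write $\bar q$ for the vector of column sums and define

$$G(q)=\sum_{i,j}q_{ij}\log\frac{A_{ij}p_i\bar q_j}{q_{ij}}.$$

Jensen's inequality gives $G(q)\le\ell(\bar q)$. Substitution gives $G(q^w)=\ell(w)+\mathrm{KL}(\overline{q^w}\|w)\ge\ell(w)$. So $\max G=\ell^*$ and $q^{w^*}$ attains the maximum.

Let $V(s)$ be this maximum after we add $s$ to $\xi_B$. Then

$$V(s)=\max_q\{G(q)+s\,q(B)\}.$$

So $V$ is convex. Its right derivative $u$ is nondecreasing and takes values in $[0,1]$. Define

$$\Lambda_B=\sup_{s\ne0}\frac{\log(u(s)+\eta)-\log(u(0)+\eta)}{s}.$$

We use the Hardy–Littlewood maximal inequality on the line. It states that a nondecreasing function with total increase $J$ has a difference quotient above $\lambda$ on a set of base points of measure at most $2J/\lambda$. Condition on the other noise variables. The base point is then $\xi_B$ and $J\le\log(1+1/\eta)$. This gives the tail bound.

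Fix $q$. Put $Y=q(B)+\eta$ and $U=u(0)+\eta$. Take $\lambda>\Lambda_B$ and $s=\lambda^{-1}\log(Y/U)$. For either sign of $s$ we have

$$\begin{aligned}
\ell^*-G(q)&\ge\int_0^s\big(q(B)-u(r)\big)\,dr\ge\int_0^s(Y-Ue^{\lambda r})\,dr\\
&=\frac{Y\log(Y/U)-Y+U}{\lambda}\ge\frac{(\sqrt Y-\sqrt U)^2}{\lambda}.
\end{aligned}$$

The choice $q=q^{w^*}$ shows that $q^{w^*}(B)=u(0)$. Now choose $q=q^w$ and let $\lambda$ decrease to $\Lambda_B$. ∎

### 3.2 Applications and Sharpness

Theorem 1 covers Cover's portfolio algorithm [6] with noisy returns. It also covers Blahut's rate-distortion algorithm [4] with a noisy distortion matrix. The next corollary puts the noise directly on a Gaussian mixture problem.

**Corollary 1 [Gaussian Mixtures with Fixed Means]:** *Let $d\ge m$. Add independent $\mathcal N(0,\sigma^2I)$ noise to arbitrary data points and initial means. Start from uniform weights and hold the means fixed. Then EM has polynomial smoothed complexity.*

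**Proof.** Each mean lies at distance at least $\alpha\sigma/m$ from the span of the others with probability at least $1-\alpha/m$. So with probability at least $1-\alpha$ their Gram matrix dominates $s^2I$ for $s=\alpha\sigma/m^{3/2}$. Condition on such means.

Row factors affect neither EM nor its likelihood gap. So take $\log A_{ij}=\langle\mu_j,x_i\rangle-|\mu_j|^2/2$. The rows are independent Gaussian vectors with covariance at least $\sigma^2s^2I$. Write each as an $\mathcal N(0,\sigma^2s^2I)$ vector plus an independent remainder. Condition on the remainders. Theorem 1 applies with $N=nm$ and $\phi=\max\{1,1/(\sigma s)\}$. ∎

**Corollary 2 [The Rate Is Sharp]:** *The coefficient of $\log(1/\varepsilon)$ in Theorem 1 is optimal up to logarithmic factors.*

**Proof.** Give each of $n$ equally weighted rows its own two columns with entries one. Use independent uniform noise on $[0,1/\phi]$ for the $N=2n$ entries. Let $b_i$ be the absolute difference of the two noises in row $i$. EM from the uniform start keeps total weight $1/n$ on each pair. It multiplies the ratio of the worse weight to the better one by $e^{-b_i}$. So

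$$\Delta_t\ge\frac{1-e^{-b_i}}{2n}\,e^{-b_it}.$$

Some $b_i$ is at most $2\alpha/(N\phi)$ with probability at least $1-e^{-\alpha}\ge\alpha/2$. ∎

The same formula with one row and $b_1$ of order $\varepsilon$ gives the noiseless lower bound $\Omega(1/\varepsilon)$.

## 4. Noise Does Not Make Mean Estimation Polynomial

Two equal means stay equal under EM for every data set. So data noise cannot keep two means from merging. We call two nearby components *twins*. Twins approach each other geometrically while they explain a single point. They need a proportionally long time to separate once they receive a second point. We chain these delays.

### 4.1 Twin Dynamics

Fix the current mixture $f$. For $y\in\mathbb R^d$ define

$$D(y)=\frac1n\sum_i\frac{e^{-|x_i-y|^2/2}}{f(x_i)},\qquad \pi_y(i)=\frac{e^{-|x_i-y|^2/2}}{nD(y)f(x_i)}.$$

Let $\bar x(y)$ and $\Sigma(y)$ be the mean and covariance of the data under $\pi_y$. EM sets $w_j'=w_jD(\mu_j)$ and $\mu_j'=\bar x(\mu_j)$. Differentiation gives $\nabla\bar x=\Sigma$ and $\nabla\log D=\bar x-y$.

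So twins $a$ and $b$ with difference $\delta=\mu_b-\mu_a$ satisfy

$$\delta'=\bar\Sigma\,\delta,\qquad \Big|\log\frac{w_b'}{w_a'}-\log\frac{w_b}{w_a}\Big|\le|\delta|\max_y|\bar x(y)-y|. \tag{4}$$

Here $y$ ranges over the segment between the twins and $\bar\Sigma$ is the average of $\Sigma(y)$ on it.

### 4.2 The Exponential Delay Theorem

**Theorem 2 [Exponential Delay]:** *There is a constant $L_0$ such that the following holds for all $L\ge L_0$, $k\ge1$, and $d\ge2$. There are $n=4k-1$ data points and $m=3k$ initial means in $\mathbb R^d$ of norm at most $30kL$. Move each by any vector of length at most $1$ and run EM from uniform weights. Then*

$$\ell_\infty-\ell(\theta_t)\ge cL^2/n\qquad\text{for all }t\le L^k.$$

**Proof.** We give planar coordinates in units of $L$. Cell $g=1,\dots,k$ has its origin at $(12g,0)$. Relative to that origin it contains the data points

$$A=(0,-6),\qquad B=(0,0),\qquad P=(-6,0),\qquad Q=(0,15).$$

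The first cell omits $P$. Put $M=(0,-3)$ and let $e$ be the vertical unit vector.

Each cell has three components. The *relay* starts at $(-2,5)$. Twins $a$ and $b$ start at $A-2e/L$ and $A+2e/L$. Let $\tau_g$ be the first time $t\ge1$ when these twins have unscaled separation $|\delta_t|\ge\kappa/L$, where $\kappa=10^{-3}$. Put $\tau_0=-1$.

The table describes cell $g$. It writes $\tau$ for $\tau_{g-1}$ and $b^-$ for twin $b$ of the previous cell. Brackets denote segments. The *owners* of a point receive all but $e^{-\Omega(L^2)}$ of its responsibility.

| Row | Time | Relay | Twins | Owners of $P$ | Owners of $B$ |
|---|---|---|---|---|---|
| 1 | $0\le t\le\tau$ | $(-2,5)$ | $A$ | relay | relay |
| 2 | $\tau+1$ | $(-2,5)$ | $A$ | relay, $b^-$ | relay |
| 3 | $\tau+2$ | $[(-2,5),(0,7.5)]$ | $A$ | $b^-$ | relay, twins |
| 4 | $\tau+3$ | $[(0,7.5),Q]$ | $[A,M]$ | $b^-$ | twins |
| 5 | $\tau+4\le t\le\tau_g$ | $Q$ | $M$ | $b^-$ | twins |
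| 6 | $\tau_g+1$ | $Q$ | $a\in[A,M]$, $b\in[M,B]$ | $b^-$ | $b$ |
| 7 | $\tau_g+2$ | $Q$ | $a=A$, $b\in[B,(3,0)]$ | $b^-$ | $b$ |
| 8 | later | $Q$ | $a=A$, $b=(3,0)$ | $b^-$ | $b$ |

The relay always owns $Q$. The twins own $A$, and twin $a$ alone owns it from row 6 on. Twin $b$ of the last cell stays at $B$ in rows 7 and 8.

We prove by induction on time that every weight lies in $[c/n,4/n]$ and that every mean is within unscaled distance $4$ of its place in the table. The one exception is that the twins may be $L/100+4$ away at time $\tau_g$. The constants that we derive do not depend on $k$ or $L$. We choose $L_0$ last.

*Step 1: Ownership.* The table gives the following squared distances in scaled units.

- From $Q$ the relay is at most $104$. Every other mean is at least $144$.
- From $A$ twin $a$ is at most $9$. Every mean other than the twins is at least $117$.
- From $B$ the relay is $29$ and the twins are $36$ in rows 1–2. The relay is at least $29$ in row 3. From row 4 on the twins are at most $36$ and the relay exceeds $56$. Means of other cells are at least $81$.
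- From $P$ the relay is $41$ in rows 1–2. In row 3 the relay is at least $41$ and $b^-$ is at most $36$. All other nonowners are at least $45$ in these three rows. Later $b^-$ is $9$ and all others are at least $36$.

The exception at time $\tau_g$ lowers the value $45$ by less than $0.2$ and leaves the other margins large. Step 3 separates the twins in row 6. Their margins at $A$ and $B$ are at least $27$ in rows 7–8.

Define the *excess* of a location at a data point as its scaled squared distance from that point minus that of the nearest mean. The weights are comparable. So an excess $E$ gives responsibility $\exp(-L^2E/2+O(L))$ at bounded scaled distances. Distant cells contribute Gaussian tails. Their sum is $e^{-\Omega(L^2)}$ uniformly in $k$, even when we weight it by squared distances.

This proves the ownership claims. Averaging the owned points gives the next position of each relay and of each separated twin. For twins that have not separated it gives their weighted mean. Each twin lies within $|\delta'|$ of that mean. So it remains to control their difference and their weight ratio.

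*Step 2: The twins before time $\tau_g$.* Let $y$ lie between the twins. Its excess at $A$ is $0$. Its excess at $B$ is $7$ in rows 1–2 and at most $7$ in row 3. Its excess at every other point is at least $31$ in these rows. In rows 4–5 its excess is $0$ at $A$ and $B$ and at least $4$ elsewhere.

Write the covariance as $\sum_{i<l}\pi_y(i)\pi_y(l)(x_i-x_l)(x_i-x_l)^{\mathsf T}$. The pair $A,B$ dominates this sum in every case. Thus

$$\bar\Sigma=36L^2v\,\big(ee^{\mathsf T}+O(1/L)\big), \tag{5}$$

where $v\in(0,1/4]$ is the average of $\pi_y(A)\pi_y(B)$ and the error is in operator norm.

Initially $0<|\delta_0|\le6$ and $\langle\delta_0,e\rangle\ge|\delta_0|/2$. Equations (4) and (5) show that $\delta_t$ is nonzero and makes an angle $O(1/L)$ with $e$ for $1\le t\le\tau_g$. They also show that each of these steps multiplies $|\delta|$ by at most $10L^2$.

Rows 1–2 have $v\le\exp(-7L^2/2+O(L))$. So

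$$|\delta_t|\le6e^{-3L^2t}\qquad\text{for }t\le\tau+2.$$

Reaching separation $\kappa/L$ therefore requires

$$\tau_g-\tau-2\ge\frac{3L^2(\tau+2)-\log(6L/\kappa)}{\log(10L^2)}\ge L(\tau+2). \tag{6}$$

In particular the rows occur in the stated order.

Consider row 5 before time $\tau_g$. The twins own both $A$ and $B$ and $|\delta|<\kappa/L$. So $|\log(\pi_y(A)/\pi_y(B))|\le9\kappa$ and $v\ge1/5$. Each step then at least doubles $|\delta|$. Thus $\tau_g$ is finite.

These geometric bounds give $\sum_{1\le t<\tau_g}|\delta_t|\le3\kappa/L$. The distance $|\bar x(y)-y|$ is at most $5$ at time $0$ and at most $7L$ later. So (4) gives $|\log(w_b/w_a)|\le31$ through time $\tau_g$. The twins own $A$. Hence both weights are at least $c/n$.

*Step 3: The split.* At time $\tau_g$ we have $\kappa/L\le|\delta|\le L/100$. The log-odds of twin $b$ against twin $a$ at a point $x$ equal

$$\log\frac{w_b}{w_a}+\Big\langle\delta,\;x-\frac{\mu_a+\mu_b}2\Big\rangle.$$

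The inner product is at least $2\kappa$ at $B$ and at most $-2\kappa$ at $A$.

Put $\omega=w_b/(w_a+w_b)$. This number is bounded away from $0$ and $1$. So twin $b$ receives shares $s_A\le\omega-\gamma$ and $s_B\ge\omega+\gamma$ for an absolute constant $\gamma>0$. Both new weights are at least $c/n$. The new means lie at the fractions

$$\frac{1-s_B}{2-s_A-s_B}\le\frac{1-\gamma}2\qquad\text{and}\qquad\frac{s_B}{s_A+s_B}\ge\frac{1+\gamma}2$$

of the way from $A$ to $B$. This gives row 6. Twin $a$ then owns $A$ and twin $b$ owns $B$ with margins at least $18\gamma$. The induction is complete.

*Step 4: The likelihood gap.* Inequality (6) gives $\tau_k\ge L^k$. Twin $a$ of the last cell moves at least $2L$ in the two steps after time $\tau_k$. Its weight stays at least $c/n$. So (1) gives $\ell_\infty-\ell(\theta_{\tau_k})\ge cL^2/n$. The log-likelihood is monotone and the theorem follows. ∎

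**Corollary 3 [No Polynomial Smoothed Bound]:** *Add independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma\le1/(\sqrt d+3\sqrt k)$ to the data and means of Theorem 2 with $L=C\sqrt k$. Then with probability at least $1-e^{-k}$ we have $\ell_\infty-\ell(\theta_t)\ge1$ for all $t\le k^{k/2}$.*

**Proof.** Each of the fewer than $7k$ noise vectors has length above $1$ with probability at most $e^{-9k/2}$. Apply a union bound and Theorem 2. ∎

Corollaries 1 and 3 use the same noise model when $d\ge m$.The proof of the table uses only that the data lie within distance $1$ of their nominal places at each iteration. So the delay $\tau_k\ge L^k$ persists when such noise is redrawn at every step or depends on the current estimate. It also persists when the weights stay fixed at $1/m$, which is soft $k$-means.

## 5. Noise and the Stopping Rule

The trajectory in Theorem 2 makes very small steps during its delays. A rule that stops at a small step would stop early at a poor likelihood. We now show that such a rule also lacks a polynomial smoothed bound. We take the worst start for the perturbed data as in the $k$-means theorem [2].

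The construction places twins on a cluster whose variance is just below one. The start selects far points that tune this variance to exponential precision.

**Theorem 3 [Exponential Stopping Time]:** *Let $k$ be large enough and let $d\ge k+1$. There are $n=3k+2$ points in $\mathbb R^d$ of norm at most $5k$ with the following property. Move each point by at most $k^{-3}$. Then there is a start with $2k+2$ components from which each of the first $(3/2)^k$ EM iterations moves some mean by at least $4^{-k}$.*

**Proof.** Let $e_0,\dots,e_k$ be orthonormal. For $i=1,\dots,k$ put

$$u_i=\frac{e_0+2e_i}{\sqrt5},\qquad \rho_i=k^{-4}(2/3)^i,\qquad h_i=\sqrt{k^2-2\log(1/\rho_i)}=k-O(1).$$

The data consist of two central points $\pm(1-k^{-2}/10)^{1/2}e_0$ and the points

$$P_i=ku_i,\qquad Q_i=(k+2h_i)u_i,\qquad R_i=5ku_i.$$

These symbols denote the perturbed points from now on.

Each $b\in\{0,1\}^k$ defines a partition of the data. A *hub* cluster holds the central points. Ray $i$ has clusters $\{P_i,Q_i\}$ and $\{R_i\}$ if $b_i=1$. It has clusters $\{P_i\}$ and $\{Q_i,R_i\}$ if $b_i=0$.

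Consider mixtures with one component per cluster. Let $z$ list the offsets of the means from the cluster averages and the offsets of $nw_j$ from the cluster sizes. Let $\|z\|$ be the largest offset. We work on the ball $\|z\|\le k^{-2}$.

*Step 1: A contracting approximation.* Distinct rays have $\langle u_i,u_l\rangle=1/5$. So a point and a mean on different rays have squared distance at least $(1.6-o(1))k^2$. Each point has squared distance at most $(1+o(1))k^2$ from its own mean. Comparing the positions along each ray shows that all responsibilities outside the partition are $e^{-\Omega(k^2)}$ with one exception. The hub shares $P_i$ when $b_i=1$.

Let $\varrho_i(z)$ be the hub's share of $P_i$ when it competes only with the component of $\{P_i,Q_i\}$. The unperturbed log-odds at $z=0$ equal $\log\rho_i$. So $\varrho_i(z)=\rho_i(1+O(1/k))$ and its Lipschitz constant is $O(k\rho_i)$.

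Let $\Psi(r)$ be the offsets that the M-step produces when a fraction $r_i$ of each $P_i$ passes from $\{P_i,Q_i\}$ to the hub. We have $\Psi(0)=0$. The map $\Psi$ is $O(k)$-Lipschitz in the $\ell_1$ norm near zero. Neither $\varrho$ nor $\Psi$ depends on $b$. One EM step agrees up to $e^{-\Omega(k^2)}$ with

$$T_b(z)=\Psi\big(b_1\varrho_1(z),\dots,b_k\varrho_k(z)\big).$$

We have $\sum_i\rho_i\le2k^{-4}$. So $T_b$ has image in a ball of radius $O(k^{-3})$ and has Lipschitz constant $O(k^{-2})$. Let $z(b)$ be its fixed point. Put $r_i(b)=b_i\varrho_i(z(b))$.

Changing $b_i$ from $0$ to $1$ changes $T_b$ by $O(k\rho_i)$. So it moves the fixed point by $O(k\rho_i)$. It raises $r_i$ by $\rho_i(1+O(1/k))$. It changes the other coordinates of $r$ by $O(\rho_i/k^2)$ in total.

*Step 2: Tuning the variance.* Give mass $1$ to each central point and mass $r_i$ to $P_i$. Let $S(r)$ be the covariance of the normalized distribution. Then $S(r)=e_0e_0^{\mathsf T}+O(k^{-2})$ for $\|r\|_1\le3k^{-4}$. Its largest eigenvalue $\lambda(r)$ is simple and has unit eigenvector $v=e_0+O(k^{-2})$. With $\bar x$ the mean of this distribution we get

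$$\frac{\partial\lambda}{\partial r_i}=\frac{\langle v,P_i-\bar x\rangle^2-\lambda}{2+\|r\|_1}=\frac{k^2}{10}\big(1+O(1/k)\big).$$

Put $\eta_i=k^{-2}(2/3)^i/10$ and $\eta=\eta_k$. Then $1-\lambda(0)=\eta_0(1+O(1/k))$. Setting $b_i=1$ raises $\lambda(r(b))$ by an amount in $[0.9\eta_i,1.1\eta_i]$ whatever the other bits are.

Start from $b=0$ and scan $i=1,\dots,k$. Set $b_i=1$ whenever this keeps $\lambda\le1-\eta$. We claim that the deficit $1-\eta-\lambda$ lies in $[0,1.1\eta_i]$ after bit $i$. This holds for $i=0$. It holds after a rejected bit by the rejection rule. After an accepted bit the deficit is at most $1.1\eta_{i-1}-0.9\eta_i=0.75\eta_i$. So the final $b$ has

$$1-3\eta\le\lambda\le1-\eta. \tag{7}$$

*Step 3: The slow trajectory.* Start at $z(b)$. Replace the hub by twins of equal weight with the same weighted mean and with difference $\delta_0=\eta^2v$. Let $z_t$ be the offsets that result from merging the twins at time $t$ into their weighted mean and total weight.

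Merging changes the mixture density at each data point by a factor $e^{O(k|\delta_t|)}$. So $|\delta_t|\le\eta^2$ implies

$$\|z_{t+1}-z(b)\|\le\tfrac12\|z_t-z(b)\|+k^{O(1)}\eta^2.$$

For $y$ between the twins the distribution $\pi_y$ agrees within the same factor with the normalized responsibilities of the merged hub. Thus

$$\|\bar\Sigma_t-S(r(b))\|\le k^{O(1)}\big(\|z_t-z(b)\|+\eta^2\big).$$

The number $\eta$ is exponentially small in $k$. So induction with (4) and (7) gives for all $t$

$$\|z_t-z(b)\|\le k^{O(1)}\eta^2,\qquad \|\bar\Sigma_t-S(r(b))\|\le\frac\eta2,\qquad |\delta_{t+1}|\le\Big(1-\frac\eta2\Big)|\delta_t|.$$

The same estimates give $\langle v,\delta_{t+1}\rangle\ge\langle v,\delta_t\rangle-4\eta^3$. So $|\delta_t|\ge\eta^2/2$ for $t\le1/(8\eta)$. At these times $|\delta_{t+1}-\delta_t|\ge\eta^3/4$. Hence one twin moves at least $\eta^3/8$. Finally $\eta^3/8\ge4^{-k}$ and $1/(8\eta)\ge(3/2)^k$ for large $k$. ∎

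Gaussian noise with $\sigma\le k^{-3}/(\sqrt d+3\sqrt k)$ satisfies the hypothesis with probability at least $1-e^{-k}$. The tolerance $\varepsilon=4^{-k}$ has only $O(k)$ digits. So the stopping time has no polynomial smoothed bound.

## 6. Conclusion and Future Directions

Noise gives EM polynomial smoothed complexity when it estimates mixing weights. The noise removes borderline components and creates curvature. The $k$-means guarantee fails when EM also estimates Gaussian means. Nearly coincident means produce exponential delays that survive the noise.

Three questions remain. Theorem 1 is a high-probability bound and does not give a polynomial expected running time. Corollary 1 needs $d\ge m$ and leaves open the case of fixed means in low dimension. The lower bounds use constructed starts and leave open the running time from means sampled at random from the data.
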